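# Selfish Service Scheduling for Random Requests with Long Deadlines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents bring i.i.d. service requests, of finitely many sizes, to a slotted facility. On arrival, each agent splits its demand over $D$ slots. It pays a unit price equal to the load of each slot, plus a quadratic waiting cost. Earlier work computed an equilibrium for $D=2$. We treat general $D$ under two information structures.

In the first, schedules are hidden and nonnegative. Agents see past demands, and they see past loads with Gaussian noise of any fixed positive level. For bounded waiting cost coefficients, we prove that *every* pure Nash equilibrium has load variance of order $D^{-3/2}$, and we find the exact leading term.

In the second, schedules are published and negative service is allowed. For every $D$, we construct a linear Markov equilibrium from the Riccati equation of the optimal scheduling problem at *half* the arrival rate. Its excess cost per request is at most the optimal excess cost per request at that rate.

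When all deferred service has the same waiting cost coefficient, we determine the efficiency loss in both games up to $o(D^{-3/2})$.

**Keywords:** Service scheduling, Deadlines, Stochastic game, Efficiency loss

## 1. Introduction

An electric vehicle parked overnight can be charged in any of a large number of slots. A facility can use this freedom to flatten its load. We ask how much flattening remains when each owner minimizes its own bill.

Burra, Singh and Kuri [1] formulate this question as a stochastic game with a deadline of two slots. They find one equilibrium and evaluate its efficiency loss numerically. In [2], they leave deadlines of three or more slots as future work. With such deadlines an agent overlaps with many successors, each of which can react to it, reward it or punish it.

### 1.1. Related work

In [3], the author studies a similar game in which negative service is allowed and schedules can be revised. The equilibrium is explicit only for two slots. In [4], the authors show that serving each job at a constant rate minimizes load variance among distributed schedulers. In [5], the authors analyze a centralized controller that spreads forecast errors over the remaining slots; Lemma 4.1 uses a related idea. Inverse-square laws for centralized smoothing appear in [6, 7]. The agents in [4–7] are not strategic.

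A follower in a linear Stackelberg chain offsets half of its predecessors' output [8]. This factor is visible in the two-slot formulas of [1, 3], and Theorem 3.1 extends it to all deadlines. Theorem 3.2 is a bicriteria bound in the spirit of [9].

Noisy prices can support punishments [10]. On the other hand, noise weakens the advantage of moving first [11] and limits the influence of small players [12–14]. We borrow the likelihood ratio view of influence from this literature. Here the usual Cauchy–Schwarz bound on influence has the same order as the gain from deviating, so it does not suffice when the noise is small. We improve it by testing the equilibrium against a second deviation, built from the likelihood ratios of the first. Our existence proof uses a potential function [15].

### 1.2. Our Contribution

1. For hidden, nonnegative schedules with noisy load observations and bounded waiting cost coefficients, we determine the load process of every pure Nash equilibrium to leading order (Theorem 4.1). We do not assume stationarity, symmetry, continuity or bounded memory.
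2. For published schedules with negative service allowed, we give an exact Markov equilibrium and a cost guarantee for every deadline (Theorems 3.1 and 3.2).
3. For a common waiting cost coefficient $d$, we obtain the asymptotic efficiency loss of both games (Theorem 4.3). The benchmark is a facility that also fixes schedules on arrival.

Table 1 shows the last result. Here $p$ is the arrival probability, $\sigma^2$ is the variance of the demand in a slot, and
$$\tau=\sigma^2\sqrt{3/p}\;D^{-3/2}.$$

**Table 1: Leading terms as $D\to\infty$, up to $o(\tau)$**

| Version | Load variance | Cost above the optimum |
|---|---|---|
| Hidden, nonnegative schedules: every pure equilibrium | $\sqrt{1+2d}\,\tau$ | $\dfrac{(\sqrt{1+2d}-\sqrt d)^2}{\sqrt{1+2d}}\,\tau$ |
| Published, signed schedules: equilibrium of Theorem 3.1 | $\sqrt{2d}\,\tau$ | $(\sqrt2-1)^2\sqrt{d/2}\,\tau$ |

We do not solve the game with published schedules *and* nonnegativity constraints for general $D$. Remarks 3.1 and 4.1 give what we can say about it.

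## 2. System Model

Vectors in $\mathbb R^D$, $D\ge2$, are indexed by $0,\dots,D-1$, and $e_j$ are the unit vectors. We write $|\cdot|$ for the Euclidean norm and $|r|_M^2=r^TMr$. A vector $u$ is *zero-sum* if $\mathbf 1^Tu=0$. The shift matrix is given by $Sr=(r_1,\dots,r_{D-1},0)$. Terms with indices out of range are zero.

### 2.1. Service request model

The demands $\psi_1,\psi_2,\dots$ are i.i.d. and take finitely many nonnegative values. They have mean $\mu$ and variance $\sigma^2$. Let $a_t=\mathbb 1\{\psi_t>0\}$ and $p=\mathbb Ea_t\in(0,1)$.

An agent arriving in slot $i$ commits to a schedule $x_i\in\mathbb R^D$ with $\mathbf 1^Tx_i=\psi_i$. It receives $x_{i,j}$ in slot $i+j$. If $a_i=0$, then $x_i=0$. The load is $L=Ax$, where
$$(Ax)_t=\sum_j x_{t-j,j}.$$
For a scalar sequence $u$, let $u[i]=(u_i,\dots,u_{i+D-1})$.

### 2.2. Cost model

Agent $i$ pays
$$x_i^TL[i]+x_i^TWx_i,\qquad W=\operatorname{diag}(d_0,\dots,d_{D-1}),\quad d_0=0,\quad d_j\ge0.$$
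For $D=2$, this is the cost in [1].

### 2.3. Performance Criteria

Let $Z_1,Z_2,\dots$ be i.i.d. standard Gaussians, independent of the demands. Put
$$\mathcal F_t=\sigma(\psi_1,\dots,\psi_t,Z_1,\dots,Z_{t-1}),\qquad \mathcal G_t=\sigma(\mathcal F_t,Z_t).$$
A *policy* is a sequence of $\mathcal F_i$-measurable schedules $x_i$ with bounded second moments.

For sequences with bounded second moments, define
$$\langle u,v\rangle=\lim_{T}\frac1T\sum_{t\le T}\mathbb E\,u_t^Tv_t,\qquad \|u\|^2=\langle u,u\rangle .$$
The limit is taken along a fixed free ultrafilter. Our estimates do not depend on its choice, so they hold for both the upper and the lower limit. Reindexing and orthogonality give
$$\langle w,u[\cdot]\rangle=\langle Aw,u\rangle,\qquad \|An\|=\|n\|\ \text{ if $n$ is a martingale difference sequence.}\tag{1}$$

The load variance and the average cost of a policy are
$$V=\|L-\mu\|^2,\qquad J=\|L\|^2+\langle x,Wx\rangle=\mu^2+V+\langle x,Wx\rangle .$$

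#### 2.3.1. Optimal Scheduling

Let $J^*$ be the infimum of $J$ over all policies, with negative service allowed. We call $(J-\mu^2)/p$ the *excess cost per request*. When we vary $p$, we keep the distribution of the size of a request fixed.

#### 2.3.2. Equilibrium for Selfish Agents

*Published schedules.* Agent $i$ sees the vector $s_i$ of service already booked in its $D$ slots, so $s_{i+1}=S(s_i+x_i)$. As in [3], schedules may have negative entries. A rule $\pi(\psi,s)$ is a *Markov equilibrium* if it is a best response at every $(\psi,s)$ when all later agents use it. This is the equilibrium notion of [1].

*Hidden schedules.* Schedules must be nonnegative. Agent $i$ sees $\psi_1,\dots,\psi_i$ and the readings $Y_t=L_t+\nu Z_t$ for $t<i$, where $\nu>0$. A pure strategy is any measurable function of these observations. A profile is a *Nash equilibrium* if no agent can reduce its expected cost by changing its strategy. Later agents may react to a deviation through the readings.

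## 3. Nash Equilibrium with Published Schedules

For $M\succ0$, define
$$H=M+W,\qquad \gamma=\frac1{\mathbf 1^TH^{-1}\mathbf 1},\qquad g=\gamma H^{-1}\mathbf 1,\qquad \Gamma=H^{-1}-\frac{gg^T}{\gamma}.$$
For $q\in(0,1)$, define the Riccati map
$$\mathcal R_q(M)=e_0e_0^T+S^T(M-qM\Gamma M)S.$$
We first record its properties. Below, $\alpha\in\{\frac12,1\}$ and $q=\alpha p$.

**Lemma 3.1.** *(a) The sequence $M_0=I$, $M_{k+1}=\mathcal R_q(M_k)$ decreases to a fixed point $M(q)\succeq\operatorname{diag}((1-q)^j)$.*

*(b) Let $M=M(q)$ and $F_t=(I-\alpha a_t\Gamma M)S$. The products $F_t\cdots F_1$ decay geometrically in mean square. Consequently, the equation*
$$b=S^T\big(b+M(\mu g-q\Gamma b)\big)\tag{2}$$
*has a unique solution.*

*Proof.* See Appendix A.1.

With this $M$ and $b$, define, for $\psi>0$,
$$\pi_\alpha(\psi,s)=\psi g-\alpha\Gamma(Ms+b).\tag{3}$$
In the *$k$-stage game*, requests stop $k$ slots after the first agent arrives.

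**Theorem 3.1.** *Let schedules be published and negative service be allowed. For every $D$ and $W$:*

*(a) The rule $\pi_{1/2}$ is a Markov equilibrium. Each $k$-stage game has a unique subgame perfect equilibrium, and its first agent's rule converges to $\pi_{1/2}$ as $k\to\infty$.*

*(b) The rule $\pi_1$ attains $J^*$.*

*Proof.* See Appendix A.2.

Thus selfish agents at arrival rate $p$ use the same matrix as an optimizing facility at rate $p/2$. The costs can be compared in the same way. Let $X^{\rm pub}(p)$ and $X^*(p)$ be the excess costs per request of $\pi_{1/2}$ and $\pi_1$.

**Theorem 3.2.** *In the setting of Theorem 3.1,*
$$X^*(p)\le X^{\rm pub}(p)\le X^*(p/2).$$

*Proof.* See Appendix A.3.

**Remark 3.1.** For $D=2$ and $d_1=d$, we have $M(q)=\operatorname{diag}(1,a_\infty(q)-d)$, where $a_\infty(q)=\frac12\big(d+\sqrt{(d+2)^2-4q}\big)$. Deferred service then has slope $\alpha/(1+a_\infty(\alpha p))$ in the pending service. This recovers both slopes found in [1].

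Now let $D=3$, let all requests have size $\psi$, and let $d_1=d_2=d\to\infty$. Then $\Gamma\to0$, $g\to e_0$, $M\to I$ and $b\to(0,\mu,\mu)$. The agent's first-order condition gives
$$2dx_j\to s_0+2\psi-s_j-p\psi\ge(1-p)\psi,\qquad j=1,2,$$
uniformly over states reachable by nonnegative schedules. So, for large $d$, the rule $\pi_{1/2}$ is also a Markov equilibrium of the three-slot game with nonnegativity constraints.

## 4. Nash Equilibrium for Long Deadlines

Fix the demand distribution and $\nu$, and let $D$ grow. We write $u\lesssim v$ if $u\le Cv$ for all large $D$. The constant depends only on the fixed data and on fixed bounds for the cost coefficients. It never depends on the equilibrium. Put $\varepsilon=(\log D)/D$.

### 4.1. A reference policy

Let $K=\operatorname{diag}(\kappa_j)$ have entries between two fixed positive constants. Define
$$f_j=\frac{\kappa_j^{-1}}{\sum_l\kappa_l^{-1}},\qquad \bar\jmath=\sum_j jf_j,\qquad \theta=\Big(p\sum_j\frac{(j-\bar\jmath)^2}{\kappa_j}\Big)^{-1/2},\qquad h_j=\frac{p\theta^2(j-\bar\jmath)}{\kappa_j},$$
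and let $\rho=1-\theta$. Then
$$f_j\asymp D^{-1},\qquad \theta\asymp D^{-3/2},\qquad |h|_\infty\lesssim D^{-2},\qquad \mathbf 1^Th=0,\qquad \sum_j jh_j=1.$$
Adding $h$ to a schedule postpones service without changing its total.

The first lemma shows that later agents can cheaply cancel a zero-sum disturbance.

**Lemma 4.1.** *Let $1\le\ell\le D/2$ be an integer. There are linear maps $U_m$, $m\ge1$, on zero-sum vectors, with $U_m=0$ for $m>D/2$, such that $U_mn$ is zero-sum and*
$$|U_mn|_\infty\lesssim\frac{|n|_\infty}{m+\ell},\qquad |U_mn|^2\lesssim\frac{|n|_\infty^2}{m+\ell},\qquad \sum_{t\ge0}\Big(n_t+\sum_m(U_mn)_{t-m}\Big)^2\lesssim\ell|n|_\infty^2 .$$

*Proof.* See Appendix A.4.

The next lemma turns a random stream of disturbances into a slowly varying load.

**Lemma 4.2.** *Fix $c>0$, and let $\ell$ be an integer with $\log^2D\le\ell\le\sqrt D$. Let $n_t\in\mathbb R^D$ be $(\mathcal G_t)$-martingale differences with $|n_t|_\infty\lesssim\sqrt\ell/(D\log D)$. Put*
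$$\beta=\big\|\,|n|_\infty\big\|,\qquad B^n_t=\sum_{m\ge0}\rho^m\mathbf 1^Tn_{t-m}.$$
*There are zero-sum vectors $z_i$, depending only on $n_1,\dots,n_{i-1}$, with $|z_i|_\infty\le c/D$ and*
$$\|A(n+z)-\theta B^n\|+\|z-B^nh\|\lesssim\sqrt\ell\,\beta+D^{-2}.\tag{4}$$
*In particular,*
$$\|A(n+z)\|+\|z\|\lesssim D^{1/4}\beta+D^{-2}.\tag{5}$$

*Proof.* See Appendix A.5.

From now on, let $B_t=\sum_{m=0}^{t-1}\rho^m(\psi_{t-m}-\mu)$. Then $\|\theta B\|^2=\sigma^2\theta/(2-\theta)$.

**Lemma 4.3.** *There is a policy $y$, depending only on demands, with $y_{i,j}\asymp a_i/D$ and*
$$\|Ay-\mu-\theta B\|+\|y-\psi f-aBh/p\|\lesssim\varepsilon.\tag{6}$$
*If $w$ is the difference of any two policies, then*
$$|\langle w,(Ay)[\cdot]+Ky\rangle|\lesssim\varepsilon(\|w\|+\|Aw\|).\tag{7}$$

*Proof.* See Appendix A.6.

### 4.2. The equilibrium load

We can now state the main result.

**Theorem 4.1.** *Let schedules be hidden and nonnegative, let $\nu>0$ be fixed, and let the $d_j$ be bounded by a fixed constant. Take $\kappa_j=1+2d_j$. A pure Nash equilibrium exists for every $D$. Every pure Nash equilibrium satisfies*
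$$\|L-\mu-\theta B\|+\|x-\psi f-aBh/p\|\lesssim\frac{\log^3D}{D},\tag{8}$$
*and hence*
$$V=\frac{\sigma^2\theta}{2}+O\big(D^{-7/4}\log^3D\big).\tag{9}$$

*Proof.* See Appendix A.7.

To leading order, the equilibrium load is an autoregression whose memory is of order $D^{3/2}$ slots. This is much longer than any agent stays. The agents pass an excess backlog $B$ to their successors by tilting their schedules. The tilt costs an agent about $B^2/D^3$, which sets the rate $\theta$ at which the backlog is cleared.

Publishing the schedules replaces $1+2d_j$ by $2d_j$. The missing term is an agent's effect on its own prices, which its successors now largely offset.

**Theorem 4.2.** *Let $d_1,\dots,d_{D-1}$ lie between two fixed positive constants. Take $\kappa_0=2d_1$ and $\kappa_j=2d_j$ for $j\ge1$. Then the equilibrium $\pi_{1/2}$ satisfies (8), with the right side improved to $\varepsilon$, and it satisfies (9).*

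*Proof.* See Appendix A.8.

**Remark 4.1.** A negative entry of $x_i$ differs from the corresponding entry of $y_i$ by at least a constant times $1/D$. In Theorem 4.2, the average negative service per slot is therefore $O(D\|x-y\|^2)=O(\log^2D/D)$.

### 4.3. Efficiency loss

**Theorem 4.3.** *Let $d_j=d$ for all $j\ge1$, with $d\ge0$ fixed. Then*
$$J^*=\mu^2+\frac{d\,\mathbb E\psi^2}{D}+(2\sqrt d+o(1))\tau,$$
*and the same expansion holds if the facility must use nonnegative schedules. Every pure equilibrium with hidden schedules, and the equilibrium $\pi_{1/2}$ with published schedules, have $V$ and $J-J^*$ as in Table 1.*

*Proof.* See Appendix A.9.

For comparison, suppose each schedule is a fixed function of the agent's own demand. Then $V=\sum_j\operatorname{Var}(x_{1,j})\ge\sigma^2/D$. So when $d=0$, selfish agents with hidden schedules reduce the variance by a factor of order $\sqrt D$ relative to the best such rule. Their variance still exceeds the optimal variance by an unbounded factor.

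## 5. Numerical Evaluation

Take $D=2$, $d=0$, unit requests and $p=1/2$. The three terms in Theorem 3.2 are $0.207$, $0.222$ and $0.348$. Table 2 evaluates the limits in Theorem 4.3.

**Table 2: Limits as $D\to\infty$**

| $d$ | $V/\tau$, hidden | $V/\tau$, published | $(J-J^*)/\tau$, hidden | $(J-J^*)/\tau$, published |
|---|---|---|---|---|
| 0 | 1 | 0 | 1 | 0 |
| 1 | 1.732 | 1.414 | 0.309 | 0.121 |
| 4 | 3 | 2.828 | 0.333 | 0.243 |

## 6. Conclusion

With hidden schedules, noisy load readings and bounded waiting cost coefficients, all pure equilibria have the same load process to leading order (Theorem 4.1). With published, signed schedules, an equilibrium for every deadline follows from the optimal scheduling problem at half the arrival rate (Theorems 3.1 and 3.2). Mixed strategies, revisable schedules, and published nonnegative schedules for general $D$ are not covered.

## References

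[1] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with quadratic waiting costs, arXiv:2202.00870.

[2] R. Burra, C. Singh, J. Kuri, Service scheduling for random requests with fixed waiting costs, arXiv:2110.05148.

[3] Q. Huang, Efficiency-risk tradeoffs in dynamic oligopoly markets, with application to electricity markets, MIT thesis (2013), arXiv:1209.0229.

[4] Y. Nakahira, A. Ferragut, A. Wierman, Generalized exact scheduling: a minimal-variance distributed deadline scheduler, Oper. Res. 71 (2023).

[5] N. Chen, L. Gan, S. H. Low, A. Wierman, Distributional analysis for model predictive deferrable load control, arXiv:1403.6887.

[6] R. Berry, R. Gallager, Communication over fading channels with delay constraints, IEEE Trans. Inf. Theory 48 (2002).

[7] M. Lifshits, E. Setterqvist, Energy of taut strings accompanying Wiener process, Stochastic Process. Appl. 125 (2015).

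[8] S. Anderson, M. Engers, Stackelberg versus Cournot oligopoly equilibrium, Int. J. Ind. Organ. 10 (1992).

[9] T. Roughgarden, É. Tardos, How bad is selfish routing?, J. ACM 49 (2002).

[10] E. Green, R. Porter, Noncooperative collusion under imperfect price information, Econometrica 52 (1984).

[11] K. Bagwell, Commitment and observability in games, Games Econ. Behav. 8 (1995).

[12] D. Fudenberg, D. Levine, W. Pesendorfer, When are nonanonymous players negligible?, J. Econ. Theory 79 (1998).

[13] M. Pai, A. Roth, J. Ullman, An anti-folk theorem for large repeated games with imperfect monitoring, arXiv:1402.2801.

[14] T. Sugaya, A. Wolitzky, Repeated games with many players, manuscript (2026).

[15] D. Monderer, L. Shapley, Potential games, Games Econ. Behav. 14 (1996).

## Appendix

### A.1. Proof of Lemma 3.1

The definitions give $Hg=\gamma\mathbf 1$, $\Gamma\mathbf 1=0$, $\Gamma H\Gamma=\Gamma$, and
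$$\operatorname*{argmin}_{\mathbf 1^Tx=\psi}\big(|x|_H^2+2\alpha P^Tx\big)=\psi g-\alpha\Gamma P,\qquad |P|_\Gamma^2=\max_{\mathbf 1^Tu=0}\big(2u^TP-|u|_H^2\big).\tag{10}$$

(a) By (10),
$$r^T\mathcal R_q(M)r=r_0^2+(1-q)|Sr|_M^2+q\min_{\mathbf 1^Tu=0}\big(|Sr+u|_M^2+|u|_W^2\big).\tag{11}$$
Thus $\mathcal R_q$ is monotone, and taking $u=0$ gives $\mathcal R_q(I)\preceq I$. Dropping the last term shows that $\mathcal R_q$ preserves the bound $M\succeq\operatorname{diag}((1-q)^j)$. The iterates therefore decrease to a positive definite limit, which is a fixed point by continuity.

(b) Let $\mathcal T(N)=\mathbb EF_1^TNF_1$. Since $\Gamma M\Gamma\preceq\Gamma$ and $\alpha\le1$,
$$\mathcal T(M)\preceq S^T(M-qM\Gamma M)S=M-e_0e_0^T.$$
Also, $\mathcal T(N)\succeq(1-p)S^TNS$ for $N\succeq0$. Hence
$$M-\mathcal T^D(M)\succeq\sum_{j<D}\mathcal T^j(e_0e_0^T)\succeq(1-p)^DI\succeq(1-p)^DM.$$
This proves geometric decay. In particular, $\mathbb EF_1$ has spectral radius below one. Equation (2) reads $b=(\mathbb EF_1)^Tb+\mu S^TMg$, so it has a unique solution. ∎

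### A.2. Proof of Theorem 3.1

Let $r=s+x$ be the booked service just after an agent acts. Suppose the next agent uses (3) with some pair $(M,b)$. Suppose also that the expected loads in its window are $Mr'+b$, where $r'$ is the booked service after it acts. Then
$$\mathbb Er'=Sr+\mu g-q\Gamma(MSr+b).$$
The expected loads in the current window are therefore
$$r_0e_0+S^T(M\,\mathbb Er'+b)=\mathcal R_q(M)r+S^T\big(b+M(\mu g-q\Gamma b)\big).\tag{12}$$
Coordinate $j$ of the current window uses only coordinate $j-1$ of the next window. Induction on $j$ thus shows that, when all later agents use $\pi_\alpha$, the expected loads are $Mr+b$ for every $r$.

(a) An agent's expected cost is $x^T(Ms+b)+|x|_H^2$. By (10), its unique minimizer is (3) with $\alpha=1/2$. So $\pi_{1/2}$ is a Markov equilibrium.

In a $k$-stage game, the last agent faces $(M_0,b_0)=(I,0)$. Backward induction with (12) gives a unique best response at every history. The coefficients satisfy $M_{k+1}=\mathcal R_{p/2}(M_k)$ and
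$$b_{k+1}=S^T\big(I-\tfrac p2M_k\Gamma_k\big)b_k+\mu S^TM_kg_k.$$
By Lemma 3.1, this recursion has convergent coefficients and is eventually a uniform contraction in a suitable norm. Hence $b_k\to b$.

(b) Under either rule,
$$r_t=F_tr_{t-1}+\psi_tg-\alpha a_t\Gamma b.$$
Lemma 3.1(b) and Minkowski's inequality show that $r_t$ has bounded second moments. Its mean converges.

Under $\pi_1$, if $a_i=1$, then $\mathbb E[L[i]\mid\mathcal F_i]+Wx_i=Ms_i+b+Hx_i$ is a multiple of $\mathbf 1$, by (10). For any other policy $x+w$, the linear term of $J$ therefore vanishes, and
$$J(x+w)-J(x)=\|Aw\|^2+\langle w,Ww\rangle\ge0.\qquad∎$$

### A.3. Proof of Theorem 3.2

Put $P_i=Ms_i+b$, which is independent of $\psi_i$. Under $\pi_\alpha$, agent $i$ has conditional expected cost
$$\psi_ig^TP_i+\psi_i^2\gamma-a_i\alpha(1-\alpha)|P_i|_\Gamma^2 .$$
By (1), the average of these costs is $J$.

Let $\bar x$ and $\bar P$ be the limiting means. Since $\mathbb EL_t\to\mu$, we have $\bar P=\mu\mathbf 1-M\bar x$. Then (3) gives $\bar x=\mu g+q\Gamma M\bar x$. As $0\preceq M^{1/2}\Gamma M^{1/2}\preceq I$, it follows that
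$$g^TM\bar x=\mu\zeta,\qquad \zeta=\sum_{k\ge0}q^kg^TM(\Gamma M)^kg\ge0.$$
Let $m_1$ and $m_2$ be the first two moments of the size of a request. We obtain
$$\frac{J-\mu^2}{p}=m_2\gamma-pm_1^2\zeta-\alpha(1-\alpha)\langle P,\Gamma P\rangle.$$
For given $D$ and $W$, the numbers $\gamma$ and $\zeta$ depend only on $q$. They agree for the equilibrium at rate $p$ and the optimum at rate $p/2$. Therefore
$$X^{\rm pub}(p)=X^*(p/2)-\tfrac p2m_1^2\zeta-\tfrac14\langle P,\Gamma P\rangle\le X^*(p/2).$$
The other inequality follows from optimality. ∎

### A.4. Proof of Lemma 4.1

Let $N=\lfloor D/2\rfloor$, and let $\omega$ be the uniform probability vector on $\{N,\dots,D-1\}$. For $1\le m\le N$, put $m'=\max(m,\ell)$ and
$$U_mn=-S^m\sum_{j\ge m'}\frac{n_j(e_j-\omega)}{\min(j,N)}.$$
The sum vanishes in coordinates below $m$, so the shift discards nothing and $U_mn$ is zero-sum.

The coefficients $n_j/\min(j,N)$, $j\ge m'$, have absolute value at most $|n|_\infty/m'$. The sum of their squares is $O(|n|_\infty^2/m')$. Since $|\omega|_\infty\le2/D$ and $|\omega|^2\le2/D$, the first two bounds follow.

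Each $j\ge\ell$ occurs for exactly $\min(j,N)$ values of $m$. Also, $n=\sum_jn_j(e_j-\omega)$. The remaining load is thus $\sum_{j<\ell}n_j(e_j-\omega)$, whose squared norm is $O(\ell|n|_\infty^2)$. ∎

### A.5. Proof of Lemma 4.2

Define $\chi\in\mathbb R^D$ by $\chi_t=-\sum_{j<t}h_j$. Then $\mathbf 1^T\chi=1$ and $|\chi|_\infty\lesssim1/D$. Let $\phi_t=\sum_{m\ge1}\rho^mh_{t-m}$. For $t<D$,
$$\phi_t+\chi_t=\sum_{j<t}(\rho^{t-j}-1)h_j=O(\theta).$$
For $t\ge D$, the expansion $\rho^{-j}=1+j\theta+O(\theta^2D^2)$ gives $\phi_t=\rho^t(\theta+O(\theta^2D))$. Hence
$$\sum_{t\ge0}(\phi_t+\chi_t-\theta\rho^t)^2\lesssim D\theta^2+D^2\theta^3\lesssim D^{-2}.\tag{13}$$

For a single vector $n$, with $\bar n=\mathbf 1^Tn$, define the zero-sum vectors
$$\tilde U_mn=\bar n\rho^mh+U_m(n-\bar n\chi).$$
Using Lemma 4.1, (13) and $|\bar n|\le D|n|_\infty$, we get
$$\sum_{t\ge0}\Big(n_t+\sum_m(\tilde U_mn)_{t-m}-\bar n\theta\rho^t\Big)^2\lesssim\ell|n|_\infty^2,$$
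$$|\bar nh|^2+\sum_{m\ge1}|\tilde U_mn-\bar n\rho^mh|^2\lesssim|n|_\infty^2\log D,$$
$$\sum_{m\ge1}\ \sup_{|n|_\infty\le1}|\tilde U_mn|_\infty^2\lesssim\frac1{D^2\theta}+\frac1\ell\lesssim\frac1\ell .$$

Return to the random sequence and set $z_i=\sum_{m\ge1}\tilde U_mn_{i-m}$. The first two bounds and orthogonality of martingale differences give (4). The third bound and Azuma's inequality give, for some fixed $c'>0$,
$$\mathbb P(|z_i|_\infty>c/D)\le2De^{-c'\log^2D}.$$
Replace $z_i$ by zero on this event. Since $z_i$ is bounded by a polynomial in $D$, this changes the left side of (4) by $O(D^{-2})$.

Finally, $\|B^n\|\lesssim D\beta/\sqrt\theta\asymp D^{7/4}\beta$ and $\theta+|h|\lesssim D^{-3/2}$. Together with (4), these give (5). ∎

### A.6. Proof of Lemma 4.3

Let $\eta_i=a_i/p-1$ and $\ell=\lceil\log^2D\rceil$. Apply Lemma 4.2 to $n_i=(\psi_i-\mu)f$ to obtain $z$. Here $B^n=B$. Apply it again to $n_i'=\eta_iz_i$ to obtain $z'$. Here $B^{n'}=0$, because $n'_i$ is zero-sum. In both cases $\beta\lesssim1/D$. Put
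$$y_i=\psi_if+\frac{a_i}{p}(z_i+z_i')=\mu f+(n_i+z_i)+(n_i'+z_i')+\eta_iz_i'.$$
For a small enough fixed $c$, we have $y_{i,j}\asymp a_i/D$. By (1), $\|A(\eta z')\|\lesssim\|z'\|\lesssim\varepsilon$. Now (4) gives (6).

To prove (7), replace $Ay$ and $y$ by their approximations in (6). By (1), the error is $O(\varepsilon(\|w\|+\|Aw\|))$. The vector $w_i$ is zero-sum, is $\mathcal F_i$-measurable, and vanishes when $a_i=0$. Moreover, $Kf$ is a multiple of $\mathbf 1$, and $\mathbb E[B_{i+j}\mid\mathcal F_i]=\rho^jB_i$. What remains is the average expectation of
$$\theta B_i\sum_jw_{i,j}(\rho^j-1+j\theta).$$
Since $|\rho^j-1+j\theta|\le D^2\theta^2$, its absolute value is at most $\theta^3D^{5/2}\|B\|\|w\|\lesssim D^{-5/4}\|w\|$. ∎

### A.7. Proof of Theorem 4.1

**Existence.** Here $K=I+2W$. Suppose there are no requests after slot $N$, and minimize
$$\mathbb E\Big[\sum_tL_t^2+\sum_{i\le N}x_i^TKx_i\Big]$$
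over nonnegative schedules that depend only on past and present demands. This is a compact, finite-dimensional problem. At a minimizer, for each demand history and each feasible direction $w$,
$$w^T\big(\mathbb E[L[i]\mid\psi_1,\dots,\psi_i]+Kx_i\big)\ge0.$$
Each such inequality involves finitely many variables. A diagonal subsequence as $N\to\infty$ gives an infinite profile satisfying all of them.

In this profile nobody reacts to the readings. Each agent's expected cost is then convex in its schedule, and the inequality above is its optimality condition. The profile is therefore a Nash equilibrium.

Now fix any pure equilibrium $x$, and take $y$ from Lemma 4.3. Put
$$\delta=x-y,\qquad \Delta=A\delta,\qquad Q=\|\delta\|+\|\Delta\|+\varepsilon.$$
By (6), it suffices to show that $Q\lesssim\varepsilon\log^2D$. Since $x,y\ge0$ and $Ay\lesssim1$, we have
$$|\delta_i|\lesssim1,\qquad |\Delta_t|\lesssim D,\qquad L_t+\sum_m|\delta_{t-m,m}|\lesssim1+|\Delta_t|.\tag{14}$$

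**Step 1: The effect of a deviation.** Under a pure profile, $L_t$ is a known function of the demands and the earlier readings. By induction, the residuals $Z_t=(Y_t-L_t)/\nu$ can be recovered. So agent $i$'s information is exactly $\mathcal F_i$.

Let agent $i$ alone switch to a feasible $\mathcal F_i$-measurable schedule $x_i+w_i$. The residuals that the others compute in its window are shifted by $w_i/\nu$. The law of the demands and residuals then has density $\Lambda_{i,D}$ with respect to the equilibrium law, where
$$\Lambda_{i,m}=\exp\sum_{j<m}\Big(\frac{w_{i,j}Z_{i+j}}{\nu}-\frac{w_{i,j}^2}{2\nu^2}\Big).$$
Because $|w_i|\lesssim1$,
$$\mathbb E[(\Lambda_{i,m}-1)^2\mid\mathcal F_i]\le e^{|w_i|^2/\nu^2}-1\lesssim|w_i|^2.\tag{15}$$

The deviator's expected cost is
$$\mathbb E\big[\Lambda_{i,D}(x_i+w_i)^T(L[i]+w_i)+|x_i+w_i|_W^2\big],$$
where $L$ is the equilibrium load. Given $\mathcal F_i$, the density has mean one and is independent of $Ay$. The equilibrium condition thus reads
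$$0\le\mathbb E\big[w_i^T(L[i]+Kx_i)+|w_i|_{I+W}^2+(\Lambda_{i,D}-1)(x_i+w_i)^T\Delta[i]\big].\tag{16}$$
We will average these unilateral inequalities over $i$. By (1) and (7), the first term then obeys
$$\langle w,L[\cdot]+Kx\rangle\le\langle Aw,\Delta\rangle+\langle w,K\delta\rangle+C\varepsilon(\|w\|+\|Aw\|).\tag{17}$$

**Step 2: Schedule errors are controlled by load errors.** Take $w_i=-\xi\delta_i$ in (16), divide by $\xi$, and let $\xi\downarrow0$ for each $i$. Averaging and using (17), we get
$$\|\delta\|^2\lesssim\varepsilon Q+\big\langle\,|\delta^TZ[\cdot]|,\ |x^T\Delta[\cdot]|\,\big\rangle.$$
Given $\mathcal F_i$, the variable $\delta_i^TZ[i]$ is centered Gaussian with variance $|\delta_i|^2$. By (14) and the Gaussian tail bound, we may replace its absolute value by $|\delta_i|\log D$, at an additive cost of $O(\varepsilon^2)$.

Write $|\Delta|=\Delta'+\Delta''$, where $\Delta'=|\Delta|\mathbb 1\{|\Delta|\le1\}$. Jensen's inequality, (1) and (14) give
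$$\|x^T\Delta'[\cdot]\|^2\lesssim\langle L,\Delta'^2\rangle\lesssim\|\Delta\|^2,\qquad \langle x,\Delta''[\cdot]\rangle=\langle L,\Delta''\rangle\lesssim\|\Delta\|^2.$$
Use Cauchy–Schwarz for the first part and $|\delta_i|\lesssim1$ for the second. This yields
$$\|\delta\|^2\lesssim\varepsilon Q+(\|\delta\|\|\Delta\|+\|\Delta\|^2)\log D,$$
and therefore
$$Q\lesssim\varepsilon+\|\Delta\|\log D.\tag{18}$$

**Step 3: Deviating all the way to $y$.** Take $w=-\delta$. Since $I+W\preceq K$, (16) and (17) give
$$\|\Delta\|^2\le\mathcal I+C\varepsilon Q,\tag{19}$$
where $\mathcal I$ is the average of $\mathbb E[(\Lambda_{i,D}-1)y_i^T\Delta[i]]$. This term measures the reaction of later agents.

Let $\lambda_{i,m}=\Lambda_{i,m+1}-\Lambda_{i,m}$. It has mean zero given $\mathcal F_{i+m}$, and $\Delta_{i+j}$ is $\mathcal F_{i+m}$-measurable for $j<m$. Reindexing and using (1), we find
$$\mathcal I=\langle An,\Delta\rangle,\qquad n_t=\sum_{m=0}^{D-1}\lambda_{t-m,m}S^my_{t-m}.$$
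The $n_t$ are $(\mathcal G_t)$-martingale differences, and $|n_t|_\infty\lesssim D^{-1}\sum_m|\lambda_{t-m,m}|$. By (15),
$$\mathbb E\lambda_{i,m}^2=\mathbb E\big[\Lambda_{i,m}^2(e^{\delta_{i,m}^2/\nu^2}-1)\big]\lesssim\mathbb E\delta_{i,m}^2.$$
Cauchy–Schwarz now gives
$$\big\|\,|n|_\infty\big\|\lesssim D^{-1/2}\|\delta\|.\tag{20}$$

**Step 4: Large values of $n$ contribute little.** Let $n'_t$ be $n_t\mathbb 1\{|n_t|_\infty\le D^{-9/10}\}$ minus its conditional mean given $\mathcal G_{t-1}$. Let $n''=n-n'$. Both are martingale difference sequences. The sequence $n'$ satisfies (20), and $|n_t'|_\infty\le2D^{-9/10}$.

For a small fixed $c_0>0$, consider the event that $|Z_t|\le c_0\log D$ and $\Lambda_{t-m,m}\le D^{1/40}$ for all $m<D$. Each $\log\Lambda_{i,m}$ is conditionally Gaussian, with nonpositive mean and bounded variance. So the event fails with probability smaller than any fixed power of $1/D$. On the event,
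$$|\lambda_{t-m,m}|\lesssim D^{1/40}|\delta_{t-m,m}|(1+|Z_t|)e^{C|Z_t|}\lesssim D^{1/20}|\delta_{t-m,m}|.$$
By (14), we then have $|n_t|_\infty\lesssim D^{-19/20}(1+|\Delta_t|)$. If also $|n_t|_\infty>D^{-9/10}$, then $|\Delta_t|\ge1$ for large $D$, and so $|n_t|^2\lesssim D^{-9/10}\Delta_t^2$.

The fourth moments of $|n_t|$ are bounded by a polynomial in $D$. The failure event therefore contributes $O(D^{-4})$ to $\|n''\|^2$. By (1),
$$|\langle An'',\Delta\rangle|\le\|n''\|\|\Delta\|\lesssim D^{-9/20}Q^2.\tag{21}$$

**Step 5: A second deviation controls the rest.** Let $R=D^{1/10}$. Apply Lemma 4.2 to $Rn'$ with $\ell=\lfloor\sqrt D\rfloor$. This is allowed because $D^{-4/5}\lesssim D^{-3/4}/\log D$. Let $z$ be the resulting sequence, and put $v_i=a_iz_i/p$. For a small enough fixed $c$, the schedule $y_i+v_i$ is nonnegative, with entries $O(1/D)$.

The sequence $v-z$ consists of martingale differences. Hence (1), (5) and (20) give
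$$\|v\|+\|A(Rn'+v)\|\lesssim RD^{-1/4}\|\delta\|+D^{-2}\lesssim Q.$$
They also give $\|Av\|\lesssim Q+R\|n'\|\lesssim RQ$.

Now apply (16) with $w=v-\delta$, so that $x+w=y+v$. We have
$$\big((y_i+v_i)^T\Delta[i]\big)^2\lesssim|\Delta[i]|^2/D.$$
By (15), the last term of (16) averages to $O(\|w\|\|\Delta\|)=O(Q^2)$. Using (17) for the first term, we obtain
$$-\langle Av,\Delta\rangle\lesssim Q^2+\varepsilon RQ.$$
Consequently,
$$\langle An',\Delta\rangle=\frac{\langle A(Rn'+v),\Delta\rangle-\langle Av,\Delta\rangle}{R}\lesssim D^{-1/10}Q^2+\varepsilon Q.\tag{22}$$

**Step 6: Conclusion.** By (19), (21) and (22), $\|\Delta\|^2\lesssim D^{-1/10}Q^2+\varepsilon Q$. Substituting in (18) gives
$$Q^2\lesssim\varepsilon^2+\big(D^{-1/10}Q^2+\varepsilon Q\big)\log^2D.$$
For large $D$, the $Q^2$ term on the right can be absorbed into the left side. Thus $Q\lesssim\varepsilon\log^2D$, which proves (8). Equation (9) follows from $\|\theta B\|^2=\sigma^2\theta/(2-\theta)$. ∎

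### A.8. Proof of Theorem 4.2

Let $q=p/2$ and $M=M(q)$. Let $\Pi$ be the orthogonal projection onto zero-sum vectors. We first show that
$$|\Pi Mn|\lesssim\sqrt{\log D}\,|n|_\infty\qquad\text{for all }n\in\mathbb R^D.\tag{23}$$

For zero-sum $u$, use $u/q$ in the minimum in (11). This gives
$$|r|_M^2\le r_0^2+|Sr+u|_M^2+C|u|^2.$$
Suppose $n$ is zero-sum. Iterate this inequality from $r=n$, using the controls $U_mn$ of Lemma 4.1 with $\ell=1$. The state vanishes after $D$ steps, so $|n|_M^2\lesssim|n|_\infty^2\log D$. Since $M\preceq I$, (23) holds for zero-sum $n$.

Next, evaluate $M=\mathcal R_q(M)$ at $S^t\mathbf 1$ for $0\le t<D$, and sum. The sum telescopes to
$$q\sum_{t=1}^D|MS^t\mathbf 1|_\Gamma^2=D-|\mathbf 1|_M^2\le D.$$
By (10), $\Gamma\succeq\Pi/(1+\max_jd_j)$. Hence $|\Pi MS^t\mathbf 1|\lesssim1$ for some $1\le t\le D/2$. Any $n$ is the sum of a multiple of this $S^t\mathbf 1$ and a zero-sum vector, both with entries $O(|n|_\infty)$. This proves (23).

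Let $x$ be the policy generated by $\pi_{1/2}$, and let $\delta=x-y$. The agents' first-order conditions give $\langle\delta,L[\cdot]+(M+2W)x\rangle=0$. Since $2W=K-\kappa_0e_0e_0^T$,
$$\|A\delta\|^2+\langle\delta,(M+2W)\delta\rangle=-\langle\delta,(Ay)[\cdot]+Ky\rangle-\langle\delta,(M-\kappa_0e_0e_0^T)y\rangle.$$
By (7), (23) and $|y_i|_\infty\lesssim1/D$, the right side is $O(\varepsilon(\|\delta\|+\|A\delta\|))$. On the left, $M+2W\succeq e_0e_0^T+2W$ is bounded below by a fixed positive multiple of $I$. Hence $\|\delta\|+\|A\delta\|\lesssim\varepsilon$, and (6) completes the proof. ∎

### A.9. Proof of Theorem 4.3

Suppose $\kappa_j=\kappa$ for $j\ge1$, and let $x$ be any policy satisfying (8). Then $V\sim\sigma^2\theta/2\sim\sqrt\kappa\,\tau$. Since $x_i-\psi_if$ is zero-sum, it is $K$-orthogonal to $f$. Also,
$$f^TKf=\frac\kappa D+O(D^{-2}),\qquad h^TKh=p\theta^2,\qquad \|aB\|^2\sim\frac{p\sigma^2}{2\theta}.$$
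Hence $\langle x,Kx\rangle=\kappa\,\mathbb E\psi^2/D+(\sqrt\kappa+o(1))\tau$. The matrices $W$ and $(d/\kappa)K$ differ only in coordinate $0$, and $\|x_{\cdot,0}\|^2=o(\tau)$. Therefore
$$J=\mu^2+\frac{d\,\mathbb E\psi^2}{D}+\Big(\sqrt\kappa+\frac d{\sqrt\kappa}+o(1)\Big)\tau.\tag{24}$$

Let $d>0$, and take $y$ from Lemma 4.3 with $K=dI$. For any policy $y+w$, (7) and $y_{i,0}\lesssim1/D$ give
$$J(y+w)-J(y)\ge\|Aw\|^2+\langle w,Ww\rangle-C\varepsilon(\|w\|+\|Aw\|).$$
The quantity $(Aw)_i-w_{i,0}$ is independent of $a_i$, and it equals $(Aw)_i$ when $a_i=0$. So $(1-p)\|Aw-w_{\cdot,0}\|^2\le\|Aw\|^2$. It follows that $\|w\|^2\lesssim\|Aw\|^2+\langle w,Ww\rangle$, and hence $J^*\ge J(y)-O(\varepsilon^2)$. Equation (24) with $\kappa=d$ now gives the expansion of $J^*$.

If $d=0$, then $J^*\ge\mu^2$. Applying (24) to $y$ with an arbitrarily small fixed $\kappa$ gives $J^*=\mu^2+o(\tau)$. In both cases $y$ is nonnegative, so the constrained optimum has the same expansion.

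Finally, use (24) with $\kappa=1+2d$ for hidden schedules, and with $\kappa=2d$ for published schedules when $d>0$. This gives Table 1 in those cases. For published schedules with $d=0$, Theorem 3.2 gives $V=J-\mu^2\le pX^*(p/2)=o(\tau)$. ∎
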